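\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\kmin}{k_{\min}}
\newcommand{\kbar}{\bar{k}_{\max}}
\newcommand{\dT}{\delta_{\mathrm{Truncate}}}
\newcommand{\eT}{\varepsilon_{T}}
\newcommand{\eE}{\varepsilon_{E}}

\title{A Short Analysis of Truncated Orthogonal Iteration,\\
with a Corrected Truncation Term}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Truncated Orthogonal Iteration estimates several sparse eigenvectors of a
matrix from a noisy copy of it. The main theorem of Liu and Aravkin bounds the
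progress made in one iteration. As printed, that theorem is false in high
dimensions, because its truncation term tends to zero as the dimension grows.
We give a short proof of a corrected theorem, under the same hypotheses and
with a smaller noise term. Noise and truncation are handled together, by one
application of an elementary inequality for Rayleigh quotients. The proof also
yields the printed theorem, unchanged, in all dimensions up to an explicit
threshold. Noiseless fixed points of the iteration show that both this
threshold and the corrected truncation term are optimal up to absolute
constants.
\end{abstract}

\section{Introduction}\label{sec:intro}
In sparse principal component analysis one observes a positive semidefinite
matrix $A=\bar A+E\in\R^{p\times p}$ and looks for the leading eigenvectors of
an unknown positive semidefinite matrix $\bar A$, knowing that they have few
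nonzero entries. Throughout, the eigenvalues of $\bar A$ satisfy
\[
1=\lambda_1\ge\dots\ge\lambda_m>\lambda_{m+1}>0,
\qquad \gamma=\lambda_{m+1}/\lambda_m .
\]
The columns of $P\in\R^{p\times m}$ are orthonormal eigenvectors for
$\lambda_1,\dots,\lambda_m$, and $\kbar$ is the largest number of nonzeros in a
column of $P$.

For one eigenvector, Yuan and Zhang~\cite{YZ} analyzed the power method with a
truncation after each multiplication. For several, Ma~\cite{Ma} combined
orthogonal iteration with thresholding and studied it in a spiked covariance
model. Liu and Aravkin~\cite{LA} proposed Truncated Orthogonal Iteration
(TOrth), which keeps $k_i$ entries in the $i$th column, and analyzed its
iterates $Q_t$ deterministically. Their main result
\cite[Theorem~3.2]{LA}\footnote{Statement and equation numbers refer to the
arXiv version of~\cite{LA}, the only version considered here.} consists of the
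inequality
\begin{equation}\label{eq:cos}
\|P^TQ_t\|_2^2\ \ge\
\frac{\|P^TQ_{t-1}\|_F^2}{(1-\gamma^2)\|P^TQ_{t-1}\|_F^2+m\gamma^2}-\delta
\end{equation}
and, for $c\in[1,m]$ with $\|P^TQ_t\|_F^2=c\|P^TQ_t\|_2^2$, the inequality
\begin{equation}\label{eq:sin}
\|\sin\Theta(P,Q_t)\|_F^2\ \le\
\frac{\gamma^2\|\sin\Theta(P,Q_{t-1})\|_F^2+\frac{m-c}{m}\|P^TQ_{t-1}\|_F^2}
{1-(1-\gamma^2)\|\sin\Theta(P,Q_{t-1})\|_2^2}+c\,\delta .
\end{equation}
Both are asserted with $\delta=\delta_E+\dT$, where $\kmin=\min_ik_i$,
\begin{equation}\label{eq:printed}
\delta_E=\frac{4\rho(E,K)}{\lambda_m^2\,(1-\|\sin\Theta(P,Q_{t-1})\|_2^2)},
\qquad
\dT=2m\sqrt{\frac{\min\{\kbar,\,p-\kmin\}}{p}},
\end{equation}
and the noise level for $K=[k_1,\dots,k_m]$ is
\begin{equation}\label{eq:rho}
\rho(E,K)=\max\bigl\{\|EW\|_2:\ W=[w_1,\dots,w_m],\ W^TW=I_m,\
\|w_i\|_0\le k_i\text{ for all }i\bigr\}.
\end{equation}
We call this assertion the \emph{printed theorem}. Its proof in~\cite{LA} uses
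separate lemmas for the exact iteration, the noise and the truncation, an
extension of the truncation lemma to matrices, and a bound on an inverse
obtained from the CS decomposition.

\medskip
\noindent{\bf Contributions.}
The printed theorem cannot be proved in full, because it is false:
Example~\ref{ex:small} violates both inequalities at every iteration, with
$m=1$ and $E=0$. Only $\dT$ has to change. We prove \eqref{eq:cos} and
\eqref{eq:sin} in every dimension, with no added hypothesis, with a smaller
noise term and a corrected truncation term (Theorem~\ref{thm:main}). The proof
compares the truncated matrix with a single noiseless matrix. It gives the
printed theorem verbatim whenever
\begin{equation}\label{eq:pstar}
p\ \le\ p_*:=4m\max\{\kmin,\,m\kbar\}.
\end{equation}
Little more can be true in general. Proposition~\ref{prop:sharp} gives
instances in which the printed theorem fails for every $p>64p_*$, and in which
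the actual loss is at least one eighth of the corrected term, whenever that
term is at most $1$.

\medskip
\noindent{\bf Notation:}
We write $\|\cdot\|$ for the Euclidean norm of a vector and $\|\cdot\|_0$ for
its number of nonzeros. The spectral and Frobenius norms are $\|\cdot\|_2$ and
$\|\cdot\|_F$. For an index set $J$, the vector $y_J$ agrees with $y$ on $J$
and is zero elsewhere. The coordinate vectors are $e_1,\dots,e_p$.

\section{Methodology}\label{sec:method}
TOrth \cite[Algorithm~2.1]{LA} takes cardinalities $1\le k_i\le p$ and a matrix
$Q_0\in\R^{p\times m}$ with orthonormal columns. Given
$Q_{t-1}=[q_1,\dots,q_m]$, iteration $t$ has three steps.
\begin{enumerate}
\item Multiply: form $y_i=Aq_i$ for $i=1,\dots,m$.
\item Truncate: let $F_i$ index $k_i$ entries of $y_i$ of largest modulus, and
set $T=[(y_1)_{F_1},\dots,(y_m)_{F_m}]$.
\item Orthogonalize: compute a QR factorization $T=Q_tR_t$ with
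$Q_t^TQ_t=I_m$.
\end{enumerate}
In our analysis ties may be broken arbitrarily, $T$ may be rank deficient, and
$Q_{t-1}$ may be dense.

\section{Analysis}\label{sec:analysis}

\subsection{Preliminaries}
For $Q\in\R^{p\times m}$ with orthonormal columns, $\Theta(P,Q)$ is the diagonal
matrix of canonical angles, whose cosines are the singular values of
$P^TQ$~\cite{GVL}. Let $a=\|P^TQ_{t-1}\|_F^2/m$ be the mean squared cosine
before iteration $t$. Then
\begin{equation}\label{eq:a}
\|\sin\Theta(P,Q_{t-1})\|_F^2=m(1-a),
\qquad 1-a\le\|\sin\Theta(P,Q_{t-1})\|_2^2 ,
\end{equation}
and the fraction in \eqref{eq:cos} equals
\[
g=\frac{a}{a+\gamma^2(1-a)}\le1 .
\]
In particular, \eqref{eq:cos} is trivial when $\delta\ge1$. Moreover,
\eqref{eq:cos} implies \eqref{eq:sin} for any $\delta$. Indeed, it gives
\begin{equation}\label{eq:convert}
\|\sin\Theta(P,Q_t)\|_F^2=m-c\|P^TQ_t\|_2^2\le m-cg+c\delta
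=\frac{\gamma^2m(1-a)+(m-c)a}{1-(1-\gamma^2)(1-a)}+c\delta ,
\end{equation}
and \eqref{eq:sin} follows from \eqref{eq:a}. So only \eqref{eq:cos} needs
proof.

\subsection{Convergence Analysis}
We assume $\|\sin\Theta(P,Q_{t-1})\|_2<1$, which is already required for
$\delta_E$ to be defined.

\begin{theorem}\label{thm:main}
In the setting of Section~\ref{sec:intro}, at any iteration $t\ge1$ of TOrth,
the inequalities \eqref{eq:cos} and \eqref{eq:sin} hold with $\delta=\eE+\eT$,
where
\[
\eE=\frac{\sqrt2\,\rho(E,K)}{\lambda_m\sqrt{1-\|\sin\Theta(P,Q_{t-1})\|_2^2}}
\le\delta_E,
\qquad
\eT=\sqrt{\frac{\min\{m\kbar,\,p-\kmin\}}{\kmin}} .
\]
If $p\le p_*$, they also hold with $\delta=\delta_E+\dT$.
\end{theorem}

The proof uses two elementary facts. The first concerns the Rayleigh quotient
\[
f(M)=\frac{\|P^TM\|_F^2}{\|M\|_F^2}\quad(M\in\R^{p\times m},\ M\ne0),
\qquad f(0)=0 .
\]
It is a special case of a known bound~\cite{KA}, and we include a proof.

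\begin{lemma}\label{lem:rayleigh}
If $M$ and $N$ are not both zero, then
$\displaystyle|f(M)-f(N)|\le\frac{\|M-N\|_F}{\max\{\|M\|_F,\|N\|_F\}}$.
\end{lemma}

\begin{proof}
The map $z(M)=(\|PP^TM\|_F,\ \|(I-PP^T)M\|_F)\in\R^2$ preserves norms. By the
triangle inequality in each coordinate, it does not increase distances. Let
$\alpha,\beta$ be the polar angles of $z(M),z(N)$, taking $\pi/2$ for the
origin, and suppose $\|M\|_F\ge\|N\|_F$. The line through the origin at angle
$\beta$ contains $z(N)$ and lies at distance $\|M\|_F|\sin(\alpha-\beta)|$ from
$z(M)$. Hence
\[
|f(M)-f(N)|=|\cos^2\alpha-\cos^2\beta|
=|\sin(\alpha+\beta)\sin(\alpha-\beta)|
\le\frac{\|M-N\|_F}{\|M\|_F}.\qedhere
\]
\end{proof}

The second says that $\rho(E,K)$ controls any $k_i$ entries of $Eq$, even when
$q$ is dense.

\begin{lemma}\label{lem:noise}
If $\|q\|=1$ and $|J|\le k_i$ for some $i$, then $\|(Eq)_J\|\le\rho(E,K)$.
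\end{lemma}

\begin{proof}
Suppose $(Eq)_J\ne0$, and normalize it to a unit vector $x$. Since $E$ is
symmetric, $\|(Eq)_J\|=x^TEq\le\|Ex\|$. Choose a set $L$ of $m-1$ indices that
omits some nonzero entry of $x$. Let $W$ have the normalization of $x-x_L$ as
its $i$th column and the vectors $e_j$, $j\in L$, as its other columns. Then
$W$ is admissible in \eqref{eq:rho} and its range contains $x$, so
$\|Ex\|\le\|EW\|_2\le\rho(E,K)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For the first assertion we may assume $\eT\le1$. Let $S$ index the nonzero rows
of $P$, and put $J_i=S\setminus F_i$. Then
$|J_i|\le\min\{m\kbar,\,p-\kmin\}\le\eT^2k_i\le k_i$. We compare $T$ with the
noiseless matrix
\[
B=\bigl[(\bar Aq_1)_{F_1\cup J_1},\ \dots,\ (\bar Aq_m)_{F_m\cup J_m}\bigr].
\]

The matrix $B$ arises from $\bar AQ_{t-1}$ by erasing entries in rows where $P$
vanishes. This leaves the numerator of $f$ unchanged and does not increase its
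denominator. Also, $\bar A$ preserves the range of $P$ and its orthogonal
complement, scaling lengths by at least $\lambda_m$ on the first and by at most
$\lambda_{m+1}$ on the second. Therefore
\begin{equation}\label{eq:B}
f(B)\ge f(\bar AQ_{t-1})\ge
\frac{\lambda_m^2\,ma}{\lambda_m^2\,ma+\lambda_{m+1}^2\,m(1-a)}=g,
\qquad
\|B\|_F\ge\|P^TB\|_F\ge\lambda_m\sqrt{ma}>0 .
\end{equation}

The $i$th column of $T-B$ is $(Eq_i)_{F_i\cup J_i}-(y_i)_{J_i}$. By
Lemma~\ref{lem:noise}, applied to $F_i$ and to $J_i$, the first vector has
squared norm at most $2\rho(E,K)^2$. No discarded entry of $y_i$ exceeds a kept
one in modulus, so the second has squared norm at most
$(|J_i|/k_i)\|(y_i)_{F_i}\|^2\le\eT^2\|(y_i)_{F_i}\|^2$. Summing each bound over
$i$, and then using \eqref{eq:B} and \eqref{eq:a}, we get
\begin{equation}\label{eq:TB}
\|T-B\|_F\le\sqrt{2m}\,\rho(E,K)+\eT\|T\|_F\le\eE\|B\|_F+\eT\|T\|_F .
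\end{equation}
Since $\|P^TT\|_F\le\|P^TQ_t\|_2\|R_t\|_F$ and $\|R_t\|_F=\|T\|_F$,
Lemma~\ref{lem:rayleigh} now gives
\[
\|P^TQ_t\|_2^2\ \ge\ f(T)\ \ge\ f(B)-\eE-\eT\ \ge\ g-\eE-\eT .
\]
This proves the first assertion.

It remains to compare constants. We have $\eE\le\delta_E$ because the
denominator of $\eE$ is at most $1$ and its square is the denominator of
$\delta_E$. Let $p\le p_*$. If $p\le4m\kmin$, then
$\eT^2\le m\min\{\kbar,p-\kmin\}/\kmin\le\dT^2$, and the first assertion
applies. Otherwise $4m\kmin<p\le4m^2\kbar$. Then $\kbar$ and $p-\kmin$ are both
at least $p/(4m^2)$, so $\dT\ge1$ and \eqref{eq:cos} is trivial.
\end{proof}

\begin{remark}
The same proof allows $m\kbar$ in $\eT$ to be replaced by $|S|$. When the
eigenvectors share one support, the truncation term is thus at most
$\sqrt{\kbar/\kmin}$, whatever the value of $m$.
\end{remark}

\section{Truncated Orthogonal Iteration at a Spurious Fixed Point}
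\label{sec:fixed}
We now show that the truncation term had to be changed. In the examples below
there is no noise, the iterates are sparse, and no tie occurs at the cutoff.

\begin{example}\label{ex:small}
Take $p=800$, $m=1$, $k_1=2$, $E=0$, and
\[
\bar A=\tfrac23I+\tfrac13(e_1e_2^T+e_2e_1^T),\qquad Q_0=(e_2+e_3)/\sqrt2 .
\]
The eigenvalues are $1,\frac23,\dots,\frac23,\frac13$, and
$P=(e_1+e_2)/\sqrt2$. So $\gamma=\frac23$, $\kbar=2$, $\delta_E=0$ and
$\dT=\frac1{10}$. Since $\bar A(e_2+e_3)=\frac13(e_1+2e_2+2e_3)$, truncation
removes the first entry, and $Q_t=\pm Q_0$ for all $t$. Thus
$(P^TQ_t)^2=\frac14$, and the two inequalities of the printed theorem read
\[
\tfrac14\ge\tfrac37-\tfrac1{10},\qquad \tfrac34\le\tfrac47+\tfrac1{10}.
\]
Both are false.
\end{example}

\begin{remark}
The faulty step is inequality (3.39) in \cite[Lemma~3.7]{LA}. It treats the
discarded entries on the true support as the smallest of all $p$ entries,
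although they are only known to be no larger than the kept ones. For the vector
$(1,2,2,0,\dots,0)$ above, it claims $1/9\le1/p$. Repairing that step alone
would turn $\dT$ into $\delta'=2m\sqrt{d/(\kmin+d)}$, where
$d=\min\{\kbar,p-\kmin\}$. Theorem~\ref{thm:main} is stronger than this repair:
if $\delta'<1$, then $d<\kmin/3$, and so
$\eT\le\sqrt{md/\kmin}\le\delta'/\sqrt{3m}$.
\end{remark}

A block version of the example shows that $\eT$ and $p_*$ have the right order.

\begin{proposition}\label{prop:sharp}
Let $m\in\{1,2,4,8,\dots\}$, $\bar k\ge2$, $k_1=\dots=k_m=k>m$ and
$p\ge m(k+\bar k)$. There is an instance with $E=0$ and $\kbar=\bar k$ in
which, at every iteration, each of \eqref{eq:cos} and \eqref{eq:sin} requires
$\delta\ge\frac18\min\{1,\eT\}$. The printed theorem fails on this instance if
$p>64p_*$.
\end{proposition}

\begin{proof}
Here $\eT=\sqrt{m\bar k/k}$. Put $\eta=\frac13\min\{1,\eT\}$ and
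$\gamma=1-\eta\ge\frac23$. Let the columns of $U,V,W\in\R^{p\times m}$ be
normalized indicator vectors of $3m$ disjoint sets, of size $\bar k-1$ for $U$,
size $1$ for $V$, and size $k-m$ for $W$. Let $H$ be an $m\times m$ orthogonal
matrix with entries $\pm1/\sqrt m$, for instance a Kronecker power of
$\frac1{\sqrt2}\left[\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right]$.
Define
\[
\bar A=\gamma I+\eta\,(UV^T+VU^T),\qquad
P=\frac{U+V}{\sqrt2},\qquad Q_0=\frac{VH+W}{\sqrt2}.
\]
The matrix $\bar A$ has eigenvalue $1$ on the range of $P$, eigenvalue
$1-2\eta>0$ on the range of $U-V$, and eigenvalue $\gamma$ on the orthogonal
complement of these. Hence $\lambda_m=1$, $\lambda_{m+1}=\gamma$ and
$\kbar=\bar k$. The columns of $Q_0$ are orthonormal, and
\[
\bar AQ_0=\gamma Q_0+\eta\,UH/\sqrt2 .
\]
The two summands occupy disjoint rows. Each column of the first has exactly $k$
nonzeros, all of modulus at least $\gamma/\sqrt{2k}\ge\sqrt2/(3\sqrt k)$. The
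entries of the second have modulus at most
$\eta/\sqrt{2m(\bar k-1)}\le\eta/\sqrt{m\bar k}\le1/(3\sqrt k)$. Truncation
therefore returns $\gamma Q_0$, and every $Q_t$ equals $Q_0$ up to column
signs.

Since $P^TQ_0=H/2$, all the squared cosines equal $\frac14$. So $c=m$, the
inequality in \eqref{eq:a} is an equality, and \eqref{eq:convert} shows that
\eqref{eq:sin} is equivalent to \eqref{eq:cos}. The latter requires
\[
\delta\ \ge\ \frac1{1+3\gamma^2}-\frac14
=\frac{3\eta\,(1+\gamma)}{4(1+3\gamma^2)}
\ \ge\ \frac{3\eta}8=\frac18\min\{1,\eT\},
\]
where we used $1+3\gamma^2\le2(1+\gamma)$ for $0\le\gamma\le1$. Finally,
$\delta_E=0$ and $\dT=2m\sqrt{\bar k/p}=\sqrt{p_*/p}\,\min\{1,\eT\}$, which is
too small when $p>64p_*$.
\end{proof}

\section{Relations to Existing Analyses}\label{sec:relations}
Several ingredients of our proof are already in Liu and Aravkin~\cite{LA}: the
quotient $f$, the bounds $\|P^TQ_t\|_2^2\ge f(T)$ and
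$f(\bar AQ_{t-1})\ge g$, and the algebra in \eqref{eq:convert}. The
simplification lies in the passage from $\bar AQ_{t-1}$ to $T$. Their noise
lemma, their truncation lemma with its matrix extension, and their use of the
CS decomposition are replaced by the distance estimate \eqref{eq:TB} and one
use of Lemma~\ref{lem:rayleigh}. This also closes a second gap. The noise lemma
\cite[Lemma~3.5]{LA} assumes $\|q_i\|_0\le k_i$, but it is applied to
$Q_{t-1}$, which need not satisfy this condition \cite[Remark~3.6]{LA}.
Lemma~\ref{lem:noise} needs no such assumption.

Two ideas come from Yuan and Zhang~\cite{YZ}. One is to work only on the kept
indices and the true support. The other is to compare discarded entries with
kept ones, which for a single vector gives their truncation loss
$\sqrt{\bar k/k}$. Gao and Ma~\cite{GM} prove an estimate of the same type for
matrices in their study of thresholded gradient descent.
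Lemma~\ref{lem:rayleigh} is the case of an orthogonal projector in the bound of
Knyazev and Argentati~\cite{KA}, by which a Rayleigh quotient changes by at
most the spread of the spectrum times the sine of the angle between the two
vectors.

More recently, Kumar, Sarkar, Tian and Zhang~\cite{KSTZ} analyzed a restarted
truncated power method for general covariance matrices, and Haj{\l}asz, Musco,
Weare and Webber~\cite{HMWW} analyzed the truncated power method for
compressible eigenvectors. Like~\cite{YZ}, these works prove convergence over
many steps, which we do not attempt. They iterate a single vector, whereas
\eqref{eq:cos} and \eqref{eq:sin} concern a block with a QR step. We know of no
earlier correction of the printed theorem and of no other proof of these block
inequalities.

\section{Conclusions}\label{sec:conclusions}
The one-step bounds for TOrth follow from one comparison between the truncated
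matrix and a noiseless one. The argument proves the theorem of Liu and Aravkin
as printed for $p\le p_*$, and with a corrected truncation term for all $p$.
The printed statement does not extend beyond $64p_*$ in general. We have not
determined the best absolute constants, or the exact dimension at which the
printed statement first fails for given $m$, $K$ and $\kbar$.

\end{document}
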